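# Unbiased Local Methods: A Stepsize Barrier and the Optimal Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorbunov, Hanzely and Richtárik gave a unified analysis of local methods built from an unbiased gradient estimator and a shift. Their linear rates contain a term that mixes the smoothness $L$ of the local objectives with the smoothness $\mathcal L$ of their summands. We show that no choice of estimator or shift removes this term. With a random local loop of mean length $\tau\le\mathcal L/L$ and $O(1)$ oracle calls per step, every such method diverges in mean square unless its stepsize is $O(1/\sqrt{\tau L\mathcal L})$. This holds even when the data are identical and the solution is known. We also give a method that attains this limit, which determines the best linear rate of the framework up to a constant and a logarithm in one term. In particular, a speedup $S\gg1$ over a single node costs $\Omega(S)$ times as many communication rounds as gradient descent.

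## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^m f_{ij}(x),\tag{1}$$

where node $i$ holds $f_i$. Each $f_i$ is $\mu$-strongly convex and $L$-smooth. Each summand is convex and $\mathcal L$-smooth, and $\mathcal L$ may be as large as $mL$.

**Unbiased local methods.** The framework of Gorbunov, Hanzely and Richtárik [1] consists of the iterations

$$x_i^{k+1}=\begin{cases}x_i^k-\gamma g_i^k,& c_{k+1}=0,\\ \frac1n\sum_{l=1}^n(x_l^k-\gamma g_l^k),& c_{k+1}=1,\end{cases}\qquad x_i^0=x^0,\tag{2}$$

where the average of the directions $g_i^k$ is unbiased. In a *random loop*, the coins $c_k$ are independent Bernoulli$(1/\tau)$ variables. In a *fixed loop*, $c_k=1$ exactly when $\tau$ divides $k$. The scheme includes Local-SGD, SCAFFOLD [2] with unit server stepsize, and the later methods ProxSkip [3] and ProxSkip-VR [4].

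**The mixed term.** Two methods in [1] converge linearly. The rate of S-Local-SVRG contains the term $\tau\sqrt{L\mathcal L}/\mu$. The idealized method S\*-Local-SGD\*, which knows all gradients at the solution, reduces it to $\sqrt{\tau L\mathcal L}/\mu$. Neither term decreases with $n$, and both are present already at $\tau=2$. We ask whether a better analysis, estimator or shift can remove them.

**Existing lower bounds.** Lower bounds for Local-SGD itself exploit additive noise [6, 7] or heterogeneity [8, 9, 10]. Our main instances have neither.

Lower bounds for arbitrary algorithms are known for communication [11], finite sums [12] and intermittent communication [13]. The closest work is by Novoselov et al. [14], who treat convex problems under interpolation and distinguish $L$ from $\mathcal L$. Bounds for arbitrary algorithms cannot capture the mixed term, because minibatch methods avoid it (Section 5). A proof has to use unbiasedness itself.

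### 1.1 Our Contributions

- **A barrier for every estimator and shift.** We bound the stable stepsizes of all methods of the form (2) in Theorem 3.1. Sampling may be adaptive, memory is unlimited, and there is no span assumption.
- **The optimal linear rate.** For the random loop, a damped variant of ProxSkip-VR matches the lower bound (Theorem 2.1). It improves the mixed term of S-Local-SVRG by a factor of at least $\sqrt\tau$.
- **A trade-off between speedup and communication.** A method in the framework that communicates less than gradient descent has at most a constant parallel speedup (Corollary 2.2).
- **An explicit divergent example.** For Local-SGD with any fixed loop, the barrier appears already in the mean iterate, for every $n$ (Theorem 5.1).

**Table 1.** Iterations per factor of $\log(1/\varepsilon)$, for $\tau\ge2$ and $O(1)$ oracle calls per node and iteration. Constants are omitted, and $\Lambda$ is defined in (3). The first row uses a fixed loop and the others a random loop.

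| Method | Ref. | Complexity |
|---|---|---|
| S\*-Local-SGD\* (needs $x^*$) | [1] | $\tau\kappa+\frac{\mathcal L}{n\mu}+\frac{\sqrt{\tau L\mathcal L}}{\mu}$ |
| S-Local-SVRG | [1] | $m+\frac{\mathcal L}{n\mu}+\frac{\tau\sqrt{L\mathcal L}}{\mu}$ |
| ProxSkip-VR | [4] | $m+\tau^2+\frac{\mathcal L}{\mu}$ |
| Algorithm 1 | new | $m+\tau\sqrt\kappa+\frac\Lambda\mu$ |
| Lower bound for the framework | new | $\frac m{\ln(2+mn)}+\tau\sqrt\kappa+\frac\Lambda\mu$ |

**Notation.** We write $x^*$ for the minimizer, $x^k=\frac1n\sum_ix_i^k$ for the virtual iterate, $\kappa=L/\mu$, and

$$\Lambda=L+\frac{\mathcal L}{n}+\min\left\{\mathcal L,\sqrt{\tau L\mathcal L}\right\}.\tag{3}$$

The letters $c$ and $C$ denote positive absolute constants.

## 2 Our Framework

Throughout, $16\mu\le L\le\mathcal L\le mL$, $\tau\ge2$ and $b\ge1$. The condition $\mathcal L\le mL$ loses no generality, since convex summands of an $L$-smooth average are $mL$-smooth.

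**Assumption 2.1 (Problem class).** Each $f_{ij}$ is convex and $\mathcal L$-smooth. Each $f_i$ is $\mu$-strongly convex and $L$-smooth.

Let $\mathcal P$ be the set of such problems in all dimensions. Let $\mathcal P_0\subset\mathcal P$ consist of the problems in which $f_{ij}$ does not depend on $i$ and $\nabla f_{ij}(0)=0$ for all $j$. On $\mathcal P_0$ the solution is $x^*=0$.

**Assumption 2.2 (Oracle budget $b$).** The nodes learn about the problem only through oracle calls. In a call, node $i$ submits any $j\in[m]$ and $x\in\mathbb R^d$ and receives $f_{ij}(x)$ and $\nabla f_{ij}(x)$. A node's *history* consists of $x^0$, the seeds and coins drawn so far, and the answers it has obtained. To *pool* is to merge all histories. Calls are made in stages:

1. Before iteration $0$, each node submits a batch of at most $m$ calls, and the nodes pool.
2. In iteration $k$, each node submits a batch of expected size at most $b$. It then computes $g_i^k$ from its history.
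3. Next, $c_{k+1}$ is revealed. If it equals $1$, the nodes pool, each submits a batch of expected size at most $b\tau$, and they pool again.

Each stage draws a fresh seed, independent of everything else and visible to all nodes. A batch is a measurable function of this seed and the node's history. The size bounds hold for every history, with the expectation taken over the seed.

For example, a node may compute a full local gradient with probability $1/m$ in every iteration.

From the key assumption of [1] we keep the unbiasedness condition. In place of its parametric inequalities we require only that second moments be finite, uniformly in the dimension.

**Assumption 2.3 (Unbiased directions).** Let $\mathbf E_k$ condition on all randomness drawn before iteration $k$. On every problem,

$$\frac1n\sum_{i=1}^n\mathbf E_k[g_i^k]=\frac1n\sum_{i=1}^n\nabla f_i(x_i^k).\tag{4}$$

Moreover, for each $k$, $\mathbf E\|g_i^k\|^2$ is bounded uniformly over problems in $\mathcal P_0$ and starting points with $\|x^0\|\le1$.

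An *unbiased local method* is a scheme (2) that satisfies Assumptions 2.2 and 2.3. Its output is $\bar x^K=\sum_{k\le K}w_kx^k$, where the weights are deterministic and nonnegative, sum to one, and satisfy $w_K\ge1/(K+1)$. This covers the last iterate and the average used in [1]. The stepsize $\gamma>0$ and the weights may depend on all parameters except $d$. Define

$$\mathcal E_K=\sup_{\mathcal P,\ x^0\ne x^*}\frac{\mathbf E\|\bar x^K-x^*\|^2}{\|x^0-x^*\|^2},\qquad T=\inf\Big\{t>0:\ \sup_Ke^{K/t}\mathcal E_K<\infty\Big\}.$$

The *time constant* $T$ is the coefficient of $\ln(1/\varepsilon)$ in the iteration complexity. We write $\mathcal E_K^0\le\mathcal E_K$ for the supremum over $\mathcal P_0$.

**Theorem 2.1.** Let the loop be random and $n\ge2$. Every unbiased local method with budget $b$ satisfies

$$T\ge\frac cb\left(\frac\Lambda\mu+\tau\sqrt\kappa+\frac m{\ln(2+mn)}\right).$$

Algorithm 1 is an unbiased local method with budget $3$, and it satisfies

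$$T\le C\left(\frac\Lambda\mu+\tau\sqrt\kappa+m\right).$$

The two bounds agree up to a constant unless $m$ is the dominant term.

On ill-conditioned problems, L-SVRG [17, 20] on one node with batch size $b\le\mathcal L/L$ has a time constant of order $\mathcal L/(b\mu)$. We therefore call $S=\mathcal L/(b\mu T)$ the *speedup*. The number of communication rounds per factor of $\ln(1/\varepsilon)$ is $T/\tau$.

**Corollary 2.2.** Every unbiased local method with a random loop satisfies $S\le C$ or $T/\tau\ge cS\kappa$.

So the accelerated communication of ProxSkip-VR cannot be combined with a growing speedup inside this framework, whatever the batch size.

## 3 Data Similarity and Local Loop

**Identical data.** The term $\Lambda/\mu$ is forced already on $\mathcal P_0$. Define the effective loop length by $\tau'=\tau$ for the random loop. For the fixed loop, let $\tau'=\tau/\ln(2n)$ if $\tau\ge\ln(2n)$, and $\tau'=0$ otherwise.

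**Theorem 3.1 (Stepsize barrier).** Let a method satisfy Assumptions 2.2 and 2.3 on $\mathcal P_0$. Then $T\ge1/(14\gamma\mu)$. Furthermore, unless

$$\gamma\le512\min\left\{\frac1L,\ \frac{nb}{\mathcal L},\ \max\left\{\frac b{\mathcal L},\sqrt{\frac b{\tau'L\mathcal L}}\right\}\right\},\tag{5}$$

the error $\mathcal E_K^0$ grows exponentially in $K$ (along multiples of $\tau$ for the fixed loop).

Inequalities (8)–(10) in the appendix give explicit bounds for finite $K$.

The idea of the proof is as follows. When all nodes share a quadratic objective, (4) forces $\mathbf Ex^K$ to equal the gradient descent iterate. On a chain quadratic, that iterate has some mass far along the chain. We hide each link in a random $L/\mathcal L$ fraction of the summands, so the method rarely gets that far. To have the correct mean, it must take very large values when it does. An exponentially growing test vector and the Cauchy–Schwarz inequality make this quantitative.

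Several ingredients are borrowed. Randomly rotated chains with a flat region come from [12], and rarely revealed links from [13]. Independent coins on the links of each summand are used in [14]. Tracking expected iterates through polynomials is familiar from [15], and the variance cost of unbiased random truncation is studied in [16]. The new step is to turn unbiasedness into a lower bound on the second moment (Lemma B.4).

**Heterogeneous data.** The remaining two terms do not depend on unbiasedness. They adapt the arguments of [11, 12] to our oracle model, and we prove them for completeness.

**Proposition 3.2.** Under Assumption 2.2, $T\ge m/(22b\ln(2+mn))$. If $n\ge2$, then also $T\ge\tau\sqrt\kappa/28$.

## 4 Local Stochastic Direction

To attain the barrier, we combine the L-SVRG estimator [17] with the ProxSkip shift [3], as in [4], and halve the shift update. Damped versions of ProxSkip appear in [5, 18]. In particular, [5] proves a linear speedup under bounded variance, for stepsizes $O(1/(\tau L))$.

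**Algorithm 1 (Damped ProxSkip-VR).** Set $x_i^0=y_i^0=x^0$ and $h_i^0=\nabla f_i(x^0)-\nabla f(x^0)$. In iteration $k$, node $i$ does the following.

1. Draw $j\in[m]$ uniformly, independently of the other nodes.
2. Set $g_i^k=\nabla f_{ij}(x_i^k)-\nabla f_{ij}(y_i^k)+\nabla f_i(y_i^k)-h_i^k$.
3. With probability $1/m$ set $y_i^{k+1}=x_i^k$. Otherwise set $y_i^{k+1}=y_i^k$.
4. Compute $x_i^{k+1}$ by (2) with a random loop.
5. Set $h_i^{k+1}=h_i^k+\frac1{2\gamma\tau}(x_i^{k+1}-x_i^k+\gamma g_i^k)$.

The shifts change only at communications and always sum to zero, so (4) holds. An iteration uses three calls in expectation.

**Theorem 4.1.** Let Assumption 2.1 hold and let $\gamma=1/(32(\Lambda+\tau\sqrt{L\mu}))$. Then Algorithm 1 satisfies

$$\mathbf E\|x^K-x^*\|^2\le(1+\kappa+m)\left(1-\min\left\{\frac{\gamma\mu}{72},\frac1{2m}\right\}\right)^K\|x^0-x^*\|^2 .$$

In the proof, the disagreement between nodes receives weight $\min\{1,4\gamma\tau L\}$. The two branches of this minimum produce the two branches of the minimum in (3).

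## 5 Special Cases

- **Known methods.** Local-SGD has budget $1$. Local-SVRG [1] and ProxSkip-VR have budget $3$ with refresh probability $1/m$. SS-Local-SGD and S-Local-SVRG, with the parameters recommended in [1], have budget $2$ when their refreshes take place at communication times, a coupling that [1] allows. The moment condition holds for all of these methods and for Algorithm 1, because on $\mathcal P_0$ the gradients are Lipschitz and vanish at $0$.

- **Star-shifted methods.** On $\mathcal P_0$, both S\*-Local-SGD and S\*-Local-SGD\* coincide with Local-SGD. More generally, Theorem 3.1 applies to methods that are given $x^*$ and every $\nabla f_{ij}(x^*)$, since on $\mathcal P_0$ these vectors are all zero.

- **Minibatch methods.** Minibatch L-SVRG [20], with $\tau\le m$ samples per node and round, is not of the form (2). It needs $O(m+(\tau L+\mathcal L/n)/\mu)$ calls per node for each factor of $\ln(1/\varepsilon)$. For $\tau\le\mathcal L/L$ and large $n$ and $\kappa$, every unbiased local method with a random loop and constant budget is therefore slower by a factor $\Omega(\sqrt{\mathcal L/(\tau L)})$.

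Theorem 3.1 is a mean-square statement, and its proof uses high dimension and rare events. For Local-SGD, which takes $g_i^k=\nabla f_{ij}(x_i^k)$ with $j$ uniform, the barrier also appears as a bias that more nodes cannot average away.

**Theorem 5.1.** Let $q=\lfloor\mathcal L/L\rfloor$ and let $m$ be a multiple of $2q$. There are a problem in $\mathcal P_0$ of dimension $q+2$ and a point $x^0$ with the following property. For every $n\ge1$, every fixed loop with $\tau\ge2$, and every

$$\gamma\ge C\max\left\{\frac1{\mathcal L},\frac1{\sqrt{\tau L\mathcal L}}\right\},$$

Local-SGD satisfies $\|\mathbf Ex^K-x^*\|\ge\varrho^K$ for all multiples $K$ of $\tau$. Here $\varrho>1$ depends only on $\gamma L$.

Together with (5), this shows that for $2\le\tau\le\mathcal L/L$ the stepsize of S\*-Local-SGD\* in [1] is the largest stable one, up to a constant.

## 6 Conclusions and Future Work

For the random loop, we have determined how far the linear rates of [1] can be improved within their framework. The term $\tau\kappa$ can be lowered to $\kappa+\tau\sqrt\kappa$, and the mixed term to $\min\{\mathcal L,\sqrt{\tau L\mathcal L}\}/\mu$. Neither can be lowered further, and $\mathcal L/(n\mu)$ is necessary.

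Some gaps remain. The term $m$ is matched only up to a logarithm. For the fixed loop, our general bound on the mixed term loses a factor $\sqrt{\ln(2n)}$ and requires $\tau\ge\ln(2n)$. Theorem 5.1 removes these two restrictions only for Local-SGD and its star-shifted variants. Finally, our results do not cover varying stepsizes, server stepsizes, momentum or biased estimators.

# Appendix

## A Missing Proofs for Section 2

**Proof of Theorem 2.1.** We may assume $T<\infty$. Then (5) holds, so $\gamma\le1536\,b/\Lambda$ and $T\ge1/(14\gamma\mu)\ge c\Lambda/(b\mu)$. Proposition 3.2 supplies the other two terms. The upper bound follows from Theorem 4.1. ∎

**Proof of Corollary 2.2.** Let $c_0=1/(14\cdot512)$. Theorem 3.1 gives $\mu T\ge c_0\min\{\mathcal L/b,\sqrt{\tau L\mathcal L/b}\}$. If $S>1/c_0$, the minimum must be the second entry. Squaring then gives $T/\tau\ge c_0^2S\kappa$. ∎

## B Missing Proofs for Section 3

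### B.1 Hidden chains

Fix $K$. Let $N=2K+2$, $0<\delta\le\mu/(N\mathcal L)$ and $d>N$. Draw a uniformly random orthonormal frame $u_0,\dots,u_N$ in $\mathbb R^d$. For $0\le\ell<N$, define *link* $\ell$ by

$$a_\ell=u_\ell-u_{\ell+1},\qquad\psi_\ell(x)=\tfrac12\big(|\langle a_\ell,x\rangle|-\delta\|x\|\big)_+^2 .$$

For $\iota\in\{0,1\}$, consider

$$f_{ij}(x)=\mu\|x\|^2-\iota\langle u_0,x\rangle+\sum_\ell\alpha_{ij\ell}\psi_\ell(x),\qquad x^0=(1-\iota)u_0 .\tag{6}$$

The link weights may be random, independently of the frame, the seeds and the coins. They always satisfy

$$0\le\alpha_{ij\ell}\le\frac{\mathcal L}8,\qquad\frac1m\sum_j\alpha_{ij\ell}\le\frac L8,\qquad\frac1{nm}\sum_{i,j}\alpha_{ij\ell}=\alpha\tag{7}$$

for a constant $\alpha>0$. Put $A=2\mu I+\alpha\sum_\ell a_\ell a_\ell^\top$.

**Lemma B.1.** Problem (6) belongs to $\mathcal P$, and $\|\nabla f(x)-Ax+\iota u_0\|\le3\delta N\alpha\|x\|$.

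*Proof.* Let $h=|\langle a_\ell,x\rangle|-\delta\|x\|$ and $\hat x=x/\|x\|$. Where $h>0$, we have $h\le\sqrt2\|x\|$ and $\nabla h=\pm a_\ell-\delta\hat x$, and

$$\nabla\psi_\ell=h\nabla h,\qquad\nabla^2\psi_\ell=\nabla h\nabla h^\top-\frac{\delta h}{\|x\|}(I-\hat x\hat x^\top).$$

Elsewhere $\nabla\psi_\ell=0$. Hence $\nabla\psi_\ell$ is Lipschitz and $\|\nabla\psi_\ell(x)-a_\ell a_\ell^\top x\|\le3\delta\|x\|$. This gives the second claim.

Almost everywhere, $-2\delta I\preceq\nabla^2\psi_\ell\preceq a_\ell a_\ell^\top+4\delta I$. Since $\sum_\ell a_\ell a_\ell^\top\preceq4I$, the Hessian of $f_{ij}$ lies between $\mu I$ and $(\frac52\mu+\frac{\mathcal L}2)I\preceq\mathcal LI$. Likewise, the Hessian of $f_i$ lies between $\mu I$ and $(\frac52\mu+\frac L2)I\preceq LI$. ∎

We compare the real run of a method with an *ideal run* that uses the same seeds and coins. In the ideal run, each node has a *depth*, initially $0$, which changes by these rules:

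- A batch that node $i$ submits at depth $D$ is answered with all links $\ell>D$ deleted from (6).
- If the batch contains an index $j$ with $\alpha_{ijD}>0$, the node's depth becomes $D+1$.
- Pooling sets all depths to their maximum.

Let $D_K$ be the largest depth after $K$ iterations. Then $D_K\le2K+1<N$.

Call a point $x$ *regular at depth $D$* if $|\langle u_\ell,x\rangle|\le\delta\|x\|/2$ for all $\ell>D$. Let $\mathcal G$ be the event that, in the ideal run, every query point is regular at the depth at which it is submitted and the output is regular at depth $D_K$.

**Lemma B.2.** On $\mathcal G$ the two runs coincide. For fixed $K$ and $\delta$, $\mathbf P(\mathcal G)\to1$ as $d\to\infty$.

*Proof.* If $x$ is regular at depth $D$, then $\psi_\ell$ and $\nabla\psi_\ell$ vanish at $x$ for all $\ell>D$. The first claim follows by induction over the stages.

Now fix the weights, seeds and coins, and take two frames that agree in $u_0,\dots,u_D$. We claim that a node of depth at most $D$ under one frame has the same depth and history under the other. This again follows by induction over the stages. Answers that leave a node at depth at most $D$ involve only $u_0,\dots,u_D$. A pooling that results in depth at most $D$ merges only histories of depth at most $D$.

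So $u_0,\dots,u_D$ determine whether a given query is made at depth $D$, and if so they determine its point $x$. The same holds for the output. Given these vectors, each $u_\ell$ with $\ell>D$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Markov's inequality, $x$ fails to be regular with probability at most $4N/(\delta^2(d-N))$. The expected number of queries is at most $n(m+2bK)$, so a union bound finishes the proof. ∎

### B.2 The depth grows slowly

Fix $r\in[m]$ and let $\pi=r/m$. Under a reference law $\mathbf Q$, let the sets $S_0,\dots,S_{N-1}\subset[m]$ contain each index independently with probability $\pi$. Under the actual law, let the sets be independent, each distributed as under $\mathbf Q$ conditioned on $|S_\ell|\ge r$. By Fact E.2, this condition has probability at least $1/2$.

**Lemma B.3.** Let $J\subset[n]$. Suppose that the weights of link $\ell$ are a function of $S_\ell$, and that $\alpha_{ij\ell}>0$ exactly when $i\in J$ and $j\in S_\ell$. Let $s\ge1$ and $\beta\ge2b\pi$.

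(a) For either loop, $\mathbf Es^{2D_K}\le4s^2\min\{2s^2,\,1+|J|\beta s^2\}^{2K}$.

(b) For the random loop, $\mathbf E[s^{2D_K}\mid c_1=\dots=c_K=0]\le4s^2n(1+\beta s^2)^K$.

(c) For the fixed loop and $\tau\mid K$, $\mathbf Es^{2D_K}\le4s^2\big[n(1+\beta s^2)^\tau(1+n\tau\beta s^2)\big]^{K/\tau}$.

*Proof.* Condition on the frame and the coins, and put $z=2s^2$. Given the seeds, the event $\{D_K=D\}$ depends only on $S_0,\dots,S_D$. Its actual probability is therefore at most $2^{D+1}$ times its $\mathbf Q$-probability. Thus $\mathbf Es^{2D_K}\le2\mathbf E_{\mathbf Q}z^{D_K}$, and we work under $\mathbf Q$ from now on.

Follow either all nodes together, or a single node from one pooling to the next. Let $D$ be the largest depth among the nodes followed. Reveal $S_0,\dots,S_{D-1}$ completely. Of $S_D$, reveal only the indices already queried at depth $D$ by nodes of $J$, counting the queries made before the last pooling and those of the nodes followed. None of these indices belongs to $S_D$.

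This information and the past seeds determine the histories of the nodes followed. The unrevealed indicators remain independent Bernoulli$(\pi)$ variables. Suppose that in the next stage the followed nodes of $J$ make at most $M$ calls in expectation. Then $D$ increases by one with probability at most $\min\{1,M\pi\}$ and otherwise stays the same. The conditional expectation of $z^D$ is thus multiplied by at most $\min\{z,1+M\pi z\}$. Note that $b\pi z\le\beta s^2$, and that the initial stage contributes a factor of at most $z$.

For (a), follow all nodes. Each iteration contributes a factor of at most $y_1=\min\{z,1+|J|\beta s^2\}$. Each communication contributes at most $y_2=\min\{z,1+|J|\tau\beta s^2\}$. If $R$ is the number of communications, then for both loops

$$\mathbf Ey_2^R\le\left(1+\frac{y_2-1}\tau\right)^K\le y_1^K.$$

For (b), bound $z^{D_K}$ by the sum over the nodes of $z$ raised to the node's depth, and follow each node separately.

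For (c), do the same within each round, which gives the factor $n(1+\beta s^2)^\tau$. The communication stage adds the factor $1+n\tau\beta s^2$. ∎

### B.3 Unbiasedness forces a large second moment

Take $\iota=0$, $\alpha=L/8$, $r=\lceil mL/\mathcal L\rceil$, and

$$\alpha_{ij\ell}=\frac{\alpha m}{|S_\ell|}\ \text{ if } j\in S_\ell,\qquad\alpha_{ij\ell}=0\ \text{ otherwise}.$$

Since $|S_\ell|\ge r$, condition (7) holds and the problem lies in $\mathcal P_0$. Since $\pi\le2L/\mathcal L$, Lemma B.3 applies with $J=[n]$ and $\beta=4bL/\mathcal L$.

**Lemma B.4.** Let $s\ge4$. Let $\mathcal C$ be the sure event or, for the random loop, the event $\{c_1=\dots=c_K=0\}$. If $\mathbf E[s^{2D_K}\mid\mathcal C]\le\Gamma$ for all $\delta$ and $d$, then

$$\mathcal E_K^0\ge\frac{\mathbf P(\mathcal C)\,(1+\gamma Ls/32)^{2K}}{2(K+1)^2\,\Gamma}.$$

*Proof.* Constants hidden in $O(\cdot)$ do not depend on $\delta$, $d$ or the instance. By Assumption 2.3, all local iterates up to time $K$ have second moments $O(1)$. This remains true after conditioning on $\mathcal C$.

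*The mean.* Fix the instance. The coins $c_{k+1},c_{k+2},\dots$ are independent of the run up to and including the directions $g_i^k$. Since $f_i=f$ for all $i$, (4) and Lemma B.1 give

$$\mathbf E[x^{k+1}\mid\mathcal C]=\mathbf E\Big[x^k-\frac\gamma n\sum_i\nabla f(x_i^k)\,\Big|\,\mathcal C\Big]=(I-\gamma A)\,\mathbf E[x^k\mid\mathcal C]+O(\delta).$$

Hence $\mathbf E[x^k\mid\mathcal C]=(I-\gamma A)^ku_0+O(\delta)$ for $k\le K$.

*The test vector.* Let

$$v=\sum_{\ell=0}^Nv_\ell u_\ell,\qquad v_\ell=\frac{s^{\ell+1}+s^{-\ell}}{s+1}\le s^\ell .$$

The same formula gives $v_{-1}=v_0=1$ and $v_{\ell-1}+v_{\ell+1}=(s+1/s)v_\ell$. It follows that $\langle(I-\gamma A)v,u_\ell\rangle=\lambda v_\ell$ for $0\le\ell<N$, where

$$\lambda=1-2\gamma\mu+\gamma\alpha\left(s+\frac1s-2\right)\ge1+\gamma\alpha(s-3)\ge1+\frac{\gamma Ls}{32}.$$

Here we used $2\mu\le\alpha$ and $s\ge4$. The vector $(I-\gamma A)^ku_0$ lies in the span of $u_0,\dots,u_k$. So $\langle v,(I-\gamma A)^ku_0\rangle=\lambda^k$ for $k\le K$. Averaging also over the instance, we obtain

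$$\mathbf E[\langle v,\bar x^K\rangle\mid\mathcal C]=\sum_kw_k\lambda^k+O(\delta)\ge\frac{\lambda^K}{K+1}-O(\delta).$$

*The second moment.* On $\mathcal G$ the output is regular at depth $D_K$. Since $\sum_{\ell\le D}v_\ell^2\le2s^{2D}$, on $\mathcal G$ we have

$$\langle v,\bar x^K\rangle\le\big(\sqrt2\,s^{D_K}+O(\delta)\big)\|\bar x^K\|.$$

We apply the Cauchy–Schwarz inequality on $\mathcal G$ and on its complement:

$$\mathbf E[\langle v,\bar x^K\rangle\mid\mathcal C]\le\sqrt{2\Gamma\,\mathbf E[\|\bar x^K\|^2\mid\mathcal C]}+O(\delta)+O\big(\sqrt{1-\mathbf P(\mathcal G)}\big).$$

Finally, $\mathbf E[\|\bar x^K\|^2\mid\mathcal C]\le\mathcal E_K^0/\mathbf P(\mathcal C)$, because $x^*=0$ and $\|x^0\|=1$. Let $d\to\infty$ and then $\delta\to0$. ∎

### B.4 Proof of Theorem 3.1

Lemmas B.4 and B.3(a) with $s=4$ give

$$\mathcal E_K^0\ge\frac1{128(K+1)^2}\left(\frac{1+\gamma L/8}{\min\{32,\ 1+64nbL/\mathcal L\}}\right)^{2K}.\tag{8}$$

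This grows exponentially if $\gamma>248/L$ or $\gamma>512nb/\mathcal L$.

Next suppose that $\gamma>512\max\{b/\mathcal L,\sqrt{b/(\tau'L\mathcal L)}\}$. Choose

$$s=\frac{\gamma\mathcal L}{128b}\ge4,\qquad t=\frac{\gamma^2L\mathcal L}{4096b}>\frac{64}{\tau'} .$$

With this choice, $\gamma Ls/32=\beta s^2=t$. For the random loop, Lemmas B.4 and B.3(b) give

$$\mathcal E_K^0\ge\frac{[(1-1/\tau)(1+t)]^K}{8ns^2(K+1)^2}\ge\frac{(1+31/\tau)^K}{8ns^2(K+1)^2}.\tag{9}$$

For the fixed loop we have $\tau'\ge1$. Hence $1+t\ge e^{4/\tau'}$, and so $(1+t)^{\tau/2}\ge4n^2$. Bernoulli's inequality gives $1+n\tau t\le2n(1+t)^{\tau/2}$. For $\tau\mid K$, Lemmas B.4 and B.3(c) now yield

$$\mathcal E_K^0\ge\frac1{8s^2(K+1)^2}\left(\frac{(1+t)^\tau}{n(1+n\tau t)}\right)^{K/\tau}\ge\frac{2^{K/\tau}}{8s^2(K+1)^2}.\tag{10}$$

It remains to bound $T$. If $\gamma\mu\le1/2$, take $f_{ij}(x)=\mu x^2/2$ and $x^0=1$. By (4), $\mathbf Ex^k=(1-\gamma\mu)^k$. Hence $\mathcal E_K^0\ge e^{-4\gamma\mu K}$ and $T\ge1/(4\gamma\mu)$. If $\gamma\mu>1/2$, then (8) gives $T\ge1/(2\ln32)\ge1/(14\gamma\mu)$. ∎

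### B.5 Proof of Proposition 3.2

Take $\iota=1$ in (6), and define $\zeta\in(0,1)$ by $\zeta+1/\zeta=2+2\mu/\alpha$. Substitution shows that $y=A^{-1}u_0$ is a positive multiple of $\sum_\ell(\zeta^\ell+\zeta^{2N+1-\ell})u_\ell$. Therefore

$$\langle u_\ell,y\rangle^2\ge\tfrac14(1-\zeta^2)\zeta^{2\ell}\|y\|^2 .$$

By Lemma B.1 and strong convexity, $\|x^*-y\|=O(\delta)$. On $\mathcal G$, regularity of the output gives

$$(1+\delta)\|\bar x^K-y\|\ge\langle u_{D_K+1},y\rangle-\delta\|y\|.$$

Suppose that $\mathbf ED_K\le\bar D$ for all $\delta$ and $d$. We apply Jensen's inequality, let $d\to\infty$ and then $\delta\to0$, and obtain

$$\mathcal E_K\ge\tfrac14(1-\zeta^2)\,\zeta^{2\bar D+2}.\tag{11}$$

*The term in $m$.* Take $r=1$ and $J=\{1\}$, with $\alpha_{1j\ell}=\mathcal L/(8|S_\ell|)$ for $j\in S_\ell$. Then (7) holds with $\alpha=\mathcal L/(8mn)$, so $1/\zeta\le2+mn$. Lemma B.3(a) with $s^2=e$ and $\beta=2b/m$, together with Jensen's inequality, gives $\mathbf ED_K\le3+11bK/m$. The first claim follows from (11).

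*The term in $\tau$.* Let $\alpha_{ij\ell}=L/8$ if $i\le2\lfloor n/2\rfloor$ and $i\equiv\ell\pmod2$, and let $\alpha_{ij\ell}=0$ otherwise. Then $\alpha\ge L/24$, so $\ln(1/\zeta)\le\sqrt{2\mu/\alpha}\le7/\sqrt\kappa$. No node holds two consecutive links, so the depth grows by at most one between consecutive poolings. Thus $\mathbf ED_K\le2+2K/\tau$, and (11) gives the second claim. ∎

## C Missing Proofs for Section 4

**Proof of Theorem 4.1.** Put $p=1/\tau\le1/2$. On $n$-tuples of vectors we use the inner product $\langle U,U'\rangle=\frac1n\sum_i\langle U_i,U_i'\rangle$. We write $\bar U$ for the mean of a tuple and $U_\perp$ for the tuple minus its mean. We drop the index $k$ and mark the next iteration by $+$. Define

$$U_i=x_i-x^*,\qquad G_i=\nabla f_i(x_i)-\nabla f_i(x^*),\qquad W_i=\frac\gamma p\big(h_i-\nabla f_i(x^*)\big),\qquad\Xi_i=g_i-\mathbf E_kg_i,$$

$$V=\|U_\perp\|^2,\qquad B=\langle U,G\rangle,\qquad\sigma^2=\frac1{nm}\sum_{i,j}\|\nabla f_{ij}(y_i)-\nabla f_{ij}(x^*)\|^2 .$$

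Note that $\bar W=0$. Fact E.1 gives

$$B\ge\mu(\|\bar U\|^2+V),\qquad\|G\|^2\le LB,\tag{12}$$

$$\nu:=\mathbf E_k\|\Xi\|^2\le2\mathcal LB+2\sigma^2,\qquad\mathbf E_k\sigma_+^2\le\Big(1-\frac1m\Big)\sigma^2+\frac{\mathcal LB}m.\tag{13}$$

Let $\theta=\min\{1,4\gamma L/p\}$ and $\chi=1/n+\theta$. By the choice of $\gamma$, either $\gamma\mathcal L\le1/32$ or $\gamma^2\tau L\mathcal L\le1/1024$. In both cases $\gamma\theta\mathcal L\le1/32$. Hence

$$\gamma L\le\frac1{32},\qquad\gamma\chi\mathcal L\le\frac1{16},\qquad\gamma^2L\mu\le\frac{p^2}{1024}.\tag{14}$$

*Step 1: the communication coin.* Let $Z=U_\perp-\gamma(G+\Xi)_\perp$ and $Y=Z+pW$. The pair $(U_\perp^+,W^+)$ equals $(Y,W)$ with probability $1-p$ and $(0,W-Y/2)$ with probability $p$. Averaging over the coin only,

$$\mathbf E\big[V^++2\|W^+\|^2\big]=\|Z\|^2+(2-p^2)\|W\|^2-\frac p2\|Y\|^2 .$$

Define $\Phi=(1+p/2)V+2\|W\|^2$. Since $V^+\le\|Y\|^2$,

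$$\mathbf E_k\Phi^+\le\mathbf E_k\|Z\|^2+2\|W\|^2\le\Phi-\frac p2V-2\gamma\langle U_\perp,G\rangle+\gamma^2\|G_\perp\|^2+\gamma^2\nu .$$

*Step 2: the mean.* The samples are independent across nodes, so

$$\mathbf E_k\|\bar U^+\|^2=\|\bar U\|^2-2\gamma\langle\bar U,\bar G\rangle+\gamma^2\|\bar G\|^2+\frac{\gamma^2\nu}n .$$

For $\Psi_1=\|\bar U\|^2+\theta\Phi$, the last two displays give

$$\mathbf E_k\Psi_1^+\le\Psi_1-\frac{\theta p}2V-2\gamma B+2\gamma(1-\theta)\langle U_\perp,G\rangle+\gamma^2LB+\gamma^2\chi\nu .$$

If $\theta=1$, the inner product term vanishes. Otherwise, by Young's inequality and (12), it is at most $2\gamma LV+\gamma B/2=\theta pV/2+\gamma B/2$. Put $\Psi_2=4m\gamma^2\chi\sigma^2$. By (13) and (14),

$$\mathbf E_k[\Psi_1^++\Psi_2^+]-\Psi_1-\Psi_2\le-\gamma\Big(\frac32-\gamma L-6\gamma\chi\mathcal L\Big)B-\frac{\Psi_2}{2m}\le-\gamma B-\frac{\Psi_2}{2m}.\tag{15}$$

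*Step 3: the shifts.* To make $W$ contract, we add a cross term, as in hypocoercivity arguments [19]. Let $X=\langle U_\perp,W\rangle$. It vanishes after a communication, so

$$\mathbf E_kX^+=(1-p)\big(X-\gamma\langle G,W\rangle+p\|W\|^2\big).$$

Young's inequality, $p\le1/2$, (12) and (14) give

$$\mathbf E_kX^+-X\ge\frac p4\|W\|^2-2pV-\frac{2\gamma^2}p\|G\|^2\ge\frac p4\|W\|^2-\frac{3p}\mu B.\tag{16}$$

*Step 4: contraction.* Let $\epsilon=\theta\gamma\mu/(6p)$ and $\Psi=\Psi_1+\Psi_2-\epsilon X$. By (14), $\epsilon\le\theta/6$, so $|\epsilon X|\le\theta\Phi/2$. Hence $\|\bar U\|^2\le\Psi\le\frac32\Psi_1+\Psi_2$. Combining (15), (16) and (12),

$$\mathbf E_k\Psi^+-\Psi\le-\frac\gamma2B-\frac{\theta\gamma\mu}{24}\|W\|^2-\frac{\Psi_2}{2m}\le-\frac{\gamma\mu}{48}\Psi_1-\frac{\Psi_2}{2m}\le-\min\left\{\frac{\gamma\mu}{72},\frac1{2m}\right\}\Psi .$$

At $k=0$ we have $V=X=0$, $W=\gamma G_\perp/p$ and $\sigma^2\le\mathcal LL\|x^0-x^*\|^2$. By (14), the initial value of $\Psi$ is at most $(1+\kappa+m)\|x^0-x^*\|^2$. ∎

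## D Missing Proofs for Section 5

**Proof of Theorem 5.1.** Write $x=(u,v,y)\in\mathbb R\times\mathbb R^q\times\mathbb R$, and let $x^0=(1,0,1)$. Let $\alpha=L/16\ge\mu$ and $\mathcal K=\{(u,v):\|v\|\le u\}$. Every node holds equally many copies of each of the $2q$ functions

$$f_{r,\pm}(x)=\frac\mu2(u^2+\|v\|^2)+\frac\alpha2(\sqrt q\,v_r\pm u)^2+\frac\alpha2\operatorname{dist}^2\big((u,v),\mathcal K\big)+\frac L2y^2,\qquad r\in[q].$$

The second term injects noise of size proportional to $u$ into $v$. The third term pushes $u$ up when $\|v\|$ is large.

The function $\frac12\operatorname{dist}^2(\cdot,\mathcal K)$ is convex and $1$-smooth. So each summand is convex, with smoothness at most $\max\{L,(q+3)\alpha\}\le\mathcal L$. The second terms average to $\frac\alpha2(u^2+\|v\|^2)$, so $f$ is $L$-smooth. The problem therefore lies in $\mathcal P_0$.

If $\gamma>2/L$, then $|y^K|=(\gamma L-1)^K$ and we are done. Otherwise $\eta:=\gamma\alpha\le1/8$. Take $C=5\cdot10^6$. Since $q\ge\mathcal L/(2L)$, the condition on $\gamma$ implies

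$$\eta q\ge\frac C{32},\qquad\eta^2q\tau\ge\frac{C^2}{512}.\tag{17}$$

*One local step.* The gradient of $\frac12\operatorname{dist}^2(\cdot,\mathcal K)$ equals $0$ on $\mathcal K$, equals $(u,v)$ on $-\mathcal K$, and equals $\frac{\|v\|-u}2(-1,v/\|v\|)$ elsewhere. In all three cases it has the form $(-\xi,\omega v)$ with $\xi\ge(\|v\|-u)/2$ and $\omega\in[0,1]$. A step with the sample $(r,\pm)$ gives

$$u^+=(1-\gamma\mu-\eta)u\mp\eta\sqrt q\,v_r+\eta\xi,\qquad v^+=(1-\gamma\mu-\eta\omega)v-\eta(qv_r\pm\sqrt q\,u)e_r .$$

Averaging over the sign gives $\mathbf E_k|v_r^+|\ge\eta\sqrt q\,|u|$. Let $v_{-r}$ denote $v$ with coordinate $r$ removed, and put $\rho=1-3\eta$. For $v\ne0$ we have $\|v_{-r}\|\ge\|v_{-r}\|^2/\|v\|$. Averaging over $r$ and using $1/q\le\eta$ then gives

$$\mathbf E_k\|v^+_{-r}\|\ge(1-2\eta)\left(1-\frac1q\right)\|v\|\ge\rho\|v\|.$$

Let $U=\mathbf Eu$ and $V=\mathbf E\|v\|$. By symmetry, these are the same at all nodes. We apply Jensen's inequality to the Euclidean norm of the pair $(\|v_{-r}^+\|,|v_r^+|)$. As long as $U\ge0$, we obtain

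$$U^+\ge\rho U+\frac\eta2V,\qquad(V^+)^2\ge\rho^2V^2+\eta^2qU^2 .\tag{18}$$

Communication leaves $U$ unchanged.

*A block of steps.* Let $t_0=\min\{\tau,\lfloor1/(4\eta)\rfloor\}\ge2$. Split each round into blocks whose lengths lie in $[t_0,2t_0)$. A block of length $t$ satisfies $\eta t\le1/2$ and $t-1\ge\min\{\tau/2,1/(16\eta)\}$. By (17), $\eta\sqrt{q(t-1)}\ge92$.

Index time from the start of the block, and suppose $U_0>0$. Induction in (18) gives $U_l\ge\rho^lU_0$ and $V_l\ge\rho^l\eta\sqrt{ql}\,U_0$ for $0\le l<t$. Since $\sum_{l<t}\sqrt l\ge t\sqrt{t-1}/2$,

$$U_t\ge\rho^t\left(1+\frac{\eta t}4\,\eta\sqrt{q(t-1)}\right)U_0\ge e^{-4\eta t}(1+23\eta t)U_0\ge e^{\eta t}U_0 .$$

Here we used $1-3\eta\ge e^{-4\eta}$ for $\eta\le1/8$, and $e^{5a}\le1+23a$ for $0\le a\le1/2$. Multiplying over the blocks gives $\mathbf Eu^K\ge e^{\gamma LK/16}$ for every multiple $K$ of $\tau$. ∎

## E Basic Facts

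**Fact E.1.** If $\phi$ is convex and $M$-smooth, then $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le M\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$. If $\phi$ is $\mu$-strongly convex, this inner product is at least $\mu\|x-y\|^2$.

**Fact E.2 ([21]).** A binomial random variable whose mean is an integer $r$ is at least $r$ with probability at least $1/2$.
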